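\documentclass[a4paper,11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{rem}[defi]{Remark}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{assumption}[defi]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}

\title{The optimal range of moment convergence of generalized maximum composite likelihood estimators for determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

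\begin{abstract}
The two step composite likelihood estimator of order $p\ge2$ for stationary determinantal point processes is considered. We extend its moment convergence from test functions of polynomial growth to test functions of growth $\exp\{a\Phi(|u|)\}$, where $\Phi$ is computed from the probability that a fixed cube contains many points. No decay of the kernel is needed. Under a regularity condition on this probability, $\Phi$ is optimal up to the constant $a$. The proof gives matching upper and lower bounds for the tails of the estimator. We verify the assumptions and compute $\Phi$ for the Mat\'ern, Cauchy, Gaussian and Bessel models, in every order and dimension. For three of these models we also find the exact logarithmic asymptotics of the non-Gaussian part of the tail.
\end{abstract}

\section{Introduction}
Determinantal point processes (DPPs) describe point patterns in which nearby points repel each other. They go back to \citet{macchi}, and their probabilistic theory was developed by \citet{soshnikov}, \citet{ST} and \citet{HKPV}.

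Parametric families of stationary DPPs were introduced by \citet{LMR}. \citet{BL} proved asymptotic normality of minimum contrast estimators. \citet{PDL} and \citet{LPW} did so for estimating functions, under a decay condition on the kernel. Building on \citet{guan}, \citet{FSS} defined a two step estimator $\hat\theta_n$ from the joint intensity of any order $p\ge2$. Let $v_n$ be the volume of the observation window and $\hat u_n=\sqrt{v_n}(\hat\theta_n-\theta_0)$. Their main theorem, obtained from the polynomial type large deviation inequality of \citet{yoshida}, states that
\begin{equation}\label{mc}
\E[f(\hat u_n)]\to\E[f(u)],\qquad u\text{ Gaussian},
\end{equation}
for $f$ of polynomial growth. It assumes that the joint intensities are bounded away from zero. This fails for every continuous kernel, since the determinant vanishes when two points merge.

Exponential inequalities are known for some statistics of DPPs. \citet{fenzl} treats stabilizing functionals when correlations decay at a stretched exponential rate. For integrable kernels and counts of subgraphs with $p$ vertices, \citet{HHO} bound the probability of a deviation of size $t\sqrt{v_n}$ by $2\exp(-c\min\{t^2,(t\sqrt{v_n})^{1/(2p)}\})$. We know of no earlier exponential bound, upper or lower, for the estimator itself.

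In this paper, we determine how fast $f$ may grow in \eqref{mc}. Let $e^{-\Psi(m)}$ be the probability that a fixed cube contains at least $m$ points, and let $\psi$ be the largest minorant of $\Psi$ for which $\psi(m)/m^p$ is nonincreasing. We prove that
\[
\Pb(|\hat u_n|>t)\le C\exp\Big(-c\min\big\{t^2,\ \psi\big((t\sqrt{v_n})^{1/p}\big)\big\}\Big).
\]
Under mild conditions, a lower bound of the same form holds up to $t$ of order $\sqrt{v_n}$. Put $\Phi(t)=\psi(t^{2/p})$. Then \eqref{mc} holds for $f(u)=e^{a\Phi(|u|)}$ if $a$ is small, while the left-hand side tends to infinity if $a$ is large. For the standard models on $\R^d$ we obtain the following, with $b_d=(d!)^{1/d}/(d+1)$.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Model&$\Psi(m)$&Order of $\Phi(t)$\\\hline
Mat\'ern, smoothness $\nu$&$\sim(1+2\nu/d)\,m\log m$&$t^{2/p}\log t$\\
Cauchy&$\asymp m^{1+1/d}$&$t^{2(d+1)/(dp)}$\\
Gaussian&$\sim b_d\,m^{1+1/d}\log m$&$\min\{t^2,t^{2(d+1)/(dp)}\log t\}$\\
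Bessel&$\sim 2b_d\,m^{1+1/d}\log m$&$\min\{t^2,t^{2(d+1)/(dp)}\log t\}$\\\hline
\end{tabular}
\end{center}
Thus a higher order gives heavier tails. The moment generating function of $\hat u_n$ always converges for $p=2$, whereas for $p\ge4$ in the plane all four models have $\E[e^{a|\hat u_n|}]\to\infty$ for every $a>0$. For the Mat\'ern, Gaussian and Bessel models we also find the exact constant in the non-Gaussian part of the tail. We do not identify the critical value of $a$ for $e^{a\Phi}$.

The large errors come from a single cluster of $m$ points, which contributes about $m^p$ terms to the composite likelihood. This mechanism was established by \citet{CH} for edge counts of Poisson geometric graphs; see also \citet{BR} and \citet{BG} for tails of Poisson $U$-statistics. For a DPP there is no spatial independence, and the cost of a cluster depends on the kernel. Moreover, the summands have both signs, so the cluster must be given a prescribed shape. We use negative association for the upper bounds, as \citet{PDL} did for central limit theorems, and Palm kernels for the lower bounds.

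Section \ref{setups} contains the assumptions and the facts on DPPs that we use. Section \ref{estimation} defines the estimator and studies the sums from which it is built. The main results are proved in Section \ref{main}, and the four models are treated in Section \ref{models}.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, or the volume of a set. The letters $c,C$ denote positive constants which may change from line to line and do not depend on $n$ or on the size of the deviation. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Statements involving $n$ are made for all sufficiently large $n$.

\section{Determinantal point processes}\label{setups}
Let $X$ be a simple point process on $\R^d$ and $N(B)=\#(X\cap B)$. For $\bx=(x_1,\dots,x_k)$ put $[K](\bx)=(K(x_i,x_j))_{i,j\le k}$. We write $X\sim DPP(K)$ if the joint intensities of $X$ are $\det[K](\bx)$. We consider the stationary model
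\[
K_\theta(x,y)=\lambda C_\alpha(x-y),\qquad\theta=(\lambda,\alpha)\in\Theta=\Theta_\lambda\times\Theta_\alpha .
\]
\begin{assumption}\label{model}
\begin{itemize}
\item[(i)] $\Theta$ is a compact convex subset of $(0,\infty)\times\R^q$, and the true value $\theta_0=(\lambda_0,\alpha_0)$ lies in its interior.
\item[(ii)] $C_\alpha(x)=\int e^{2\pi ix\cdot\xi}\varphi_\alpha(\xi)\,d\xi$ for an even probability density $\varphi_\alpha$, and $\lambda_0\varphi_{\alpha_0}\le1$.
\end{itemize}
\end{assumption}
From now on $K=K_{\theta_0}$ and $X\sim DPP(K)$. As an operator on $L^2(\R^d)$, $K$ is the Fourier multiplier $\lambda_0\varphi_{\alpha_0}$, so $\|K\|\le1$. For $a\in\R^k$,
\begin{equation}\label{form}
a^\top[C_\alpha](\bx)\,a=\int\Big|\sum_ja_je^{2\pi ix_j\cdot\xi}\Big|^2\varphi_\alpha(\xi)\,d\xi .
\end{equation}
A nonzero entire function vanishes only on a null subset of $\R^d$. Hence $[C_\alpha](\bx)$ is positive definite when the entries of $\bx$ are distinct, as they will be in all tuples below.

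Fix $p\ge2$ and $R>0$. A function on $p$-tuples is called \emph{local} if it is bounded, measurable and zero on tuples of diameter greater than $R$. Fix a weight function $w$, and for $p$-tuples put
\[
\tilde\rho_\alpha(\bx)=\det[C_\alpha](\bx),\qquad\ell_\alpha(\bx)=\log\frac{\tilde\rho_\alpha(\bx)}{\tilde\rho_{\alpha_0}(\bx)} .
\]
\begin{assumption}\label{reg}
\begin{itemize}
\item[(i)] The weight $w\ge0$ is local, symmetric, translation invariant, continuous almost everywhere and not almost everywhere zero.
\item[(ii)] $C_\alpha(x)$ is of class $C^3$ in $\alpha$, and $\partial_\alpha C_{\alpha_0}(x)$ is continuous in $x$. The derivatives $\partial_\alpha^j\ell_\alpha(\bx)$, $j=1,2,3$, are bounded on $\Theta_\alpha\times\{w>0\}$.
\item[(iii)] None of the functions $\ell_\alpha$ with $\alpha\ne\alpha_0$, or $e^\top\partial_\alpha\ell_{\alpha_0}$ with $e\in\R^q\setminus\{0\}$, is almost everywhere constant on $\{w>0\}$.
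\end{itemize}
\end{assumption}
Both assumptions are in force until the end of Section \ref{main}.
\begin{rem}
Symmetrizing $w$ does not change the estimator, so the weight $1\{\max_j|x_1-x_j|\le r\}$ is covered, with $R=2r$. Condition (ii) replaces the lower bound on the determinants in \citet{FSS}. Condition (iii) says that the composite likelihood identifies $\alpha_0$ and that its information matrix is nonsingular. Some lower bounds below require $\|K\|<1$. This is automatic if, as in that paper, $DPP(K_\theta)$ exists for every $\theta\in\Theta$.
\end{rem}

We use three known results. The first two hold for any DPP whose kernel is continuous, symmetric and satisfies $0\le K\le I$. We write $K_B$ for the compression of $K$ to $L^2(B)$.
\begin{itemize}
\item[(D1)] \citep{HKPV} For bounded $B$, $N(B)$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K_B$.
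\item[(D2)] \citep{lyons,ghosh} Increasing square integrable functions of the restrictions of $X$ to two disjoint Borel sets have nonpositive covariance. By induction, $\E\prod F_i\le\prod\E F_i$ for bounded $F_i\ge0$ which depend on disjoint sets and are all increasing or all decreasing.
\item[(D3)] \citep{ST} For an $m$-tuple $\by$, let $\Pb^\by$ be the law of the DPP with kernel $K^\by(x,x')=K(x,x')-K(x,\by)[K](\by)^{-1}K(\by,x')$. Then, for measurable $F\ge0$,
\[
\E\sum_{\by\in X^m}^{\ne}F(\by,X\setminus\by)=\int\E^\by[F(\by,X)]\det[K](\by)\,d\by .
\]
\end{itemize}
Being a Schur complement, $K^\by$ satisfies $0\le K^\by\le K$, and $K-K^\by$ has rank at most $m$.

For a cube $Q$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K_Q$ and $\tau_j=\tau_j(Q)=\sum_{i>j}\sigma_i$. They do not change if $Q$ is translated. The Fourier transform of a nonzero $f\in L^2(Q)$ is entire, and $\lambda_0\varphi_{\alpha_0}$ is neither a.e.\ $0$ nor a.e.\ $1$. Hence $0<\sigma_j<1$ for all $j$. By (D1),
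\begin{gather}
\Pb^\by(N(Q)=0)\ge\det(I-K_Q)>0,\label{void}\\
\sigma_1\cdots\sigma_m\le\Pb(N(Q)\ge m)\le\sum_{j_1<\dots<j_m}\sigma_{j_1}\cdots\sigma_{j_m}\le\min\Big\{\tau_0\cdots\tau_{m-1},\frac{\tau_0^m}{m!}\Big\}.\label{sandwich}
\end{gather}
The next lemma iterates a bound on integrated prediction variances due to \citet{MW}.
\begin{lem}\label{greedy}
If $Q^1,\dots,Q^m$ are translates of a cube $Q$, then
\[
\int_{Q^1\times\dots\times Q^m}\det[K](\by)\,d\by\ge\tau_0\cdots\tau_{m-1}.
\]
\end{lem}
\begin{proof}
For an $i$-tuple $\by$ we have $\det[K](\by,x)=\det[K](\by)K^\by(x,x)$. The operator $K^\by_{Q^{i+1}}$ differs from $K_{Q^{i+1}}$ by rank at most $i$, so its $j$-th eigenvalue is at least $\sigma_{i+j}$. Therefore its trace $\int_{Q^{i+1}}K^\by(x,x)\,dx$ is at least $\tau_i$. Now integrate out $y_m,\dots,y_1$ in turn.
\end{proof}

For $z\in\mathbb Z^d$ define the cell $Q_z=R(z+[0,1)^d)$, its neighbourhood $Q_z^+=R(z+[-1,2)^d)$, and $N_z=N(Q_z^+)$. A tuple of diameter at most $R$ with $x_1\in Q_z$ lies in $Q_z^+$. The sets $Q_z^+$ are disjoint when $z$ runs through one of the $3^d$ residue classes modulo $3$.
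\begin{defi}
For real $m\ge1$ and $t\ge0$ put
\[
\Psi(m)=-\log\Pb(N_0\ge m),\qquad\psi(m)=\inf_{1\le k\le m}(m/k)^p\,\Psi(k),\qquad\Phi(t)=\psi(t^{2/p}),
\]
where $k$ is real and $\psi=\psi(1)$ on $[0,1)$.
\end{defi}
The function $\psi$ is nondecreasing and $\psi(m)/m^p$ is nonincreasing. So $\psi$ is continuous and $\psi(Lm)\le L^p\psi(m)$ for $L\ge1$; we use this freely to absorb constants. Since $\Psi(1)>0$, \eqref{sandwich} gives
\begin{equation}\label{psi}
c\,m\log(1+m)\le\psi(m)\le\min\{\Psi(m),\Psi(1)m^p\},\qquad m\ge1 .
\end{equation}
Our upper and lower bounds match under the following condition.
\begin{itemize}
\item[(R)] $\min\{\Psi(m),m^p\}\lesssim\psi(m)$ for $m\ge1$.
\end{itemize}
It holds whenever $\Psi(m)/m^p$ is comparable to a monotone function.

\section{Two step generalized maximum composite likelihood estimator}\label{estimation}
\subsection{Estimation method}
We observe $X$ in bounded Borel sets $D_n$ with $v_n=|D_n|\to\infty$ and
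\[
|\{x:\operatorname{dist}(x,\partial D_n)\le s\}|=o(v_n)\quad\text{for every }s>0 .
\]
Then $D_n$ meets $O(v_n)$ cells and eventually contains a translate of any given cube. Put $T_n(g)=\sum^{\ne}_{\bx\in(X\cap D_n)^p}g(\bx)$. The composite likelihood of order $p$ is
\[
CL_n(\alpha)=T_n\Big(w\log\frac{\tilde\rho_\alpha}{\tilde K_n(\alpha)}\Big),\qquad\tilde K_n(\alpha)=\int_{D_n^p}w\tilde\rho_\alpha\,d\bx .
\]
\begin{defi}[\citealp{FSS}]
The estimator $\hat\theta_n=(\hat\lambda_n,\hat\alpha_n)$ consists of the maximizer $\hat\lambda_n$ of $N(D_n)\log\lambda-\lambda v_n$ on $\Theta_\lambda$ and any measurable maximizer $\hat\alpha_n$ of $CL_n$ on $\Theta_\alpha$.
\end{defi}
Thus $\hat\lambda_n$ is the point of $\Theta_\lambda$ nearest to $N(D_n)/v_n$.

On tuples $\bu=(u_1,\dots,u_p)$ with $u_1=0$, define probability measures $\Pi,\Pi_n$ and constants $\beta,\beta_n$ by
\[
\beta\,\Pi(d\bu)=w(\bu)\det[K](\bu)\,du_2\cdots du_p,\qquad\beta_n\Pi_n(d\bu)=\frac{|\bigcap_j(D_n-u_j)|}{v_n}\,\beta\,\Pi(d\bu).
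\]
Then $\E T_n(g)=v_n\beta_n\Pi_n(g/w)$ for translation invariant $g$ with $|g|\lesssim w$. Also $\beta_n\to\beta$, and $\Pi_n\to\Pi$ in total variation. With $\kappa_n(\alpha)=\log\Pi_n(e^{\ell_\alpha})$ we have
\[
CL_n(\alpha)-CL_n(\alpha_0)=T_n\big(w\{\ell_\alpha-\kappa_n(\alpha)\}\big)=v_nY_n(\alpha)+Z_n(\alpha),
\]
where $Y_n(\alpha)=\beta_n\{\Pi_n(\ell_\alpha)-\kappa_n(\alpha)\}$ and $Z_n(\alpha)$ is centered. The first three derivatives of $\kappa_n$ are uniformly bounded, so $|\partial_\alpha^jCL_n|\le CT_n(w)$ for $j=1,2,3$.

The matrix $\I_{22}=\beta\Var_\Pi(\partial_\alpha\ell_{\alpha_0})$ is positive definite by Assumption \ref{reg}(iii). Put
\[
h=\I_{22}^{-1}w\{\partial_\alpha\ell_{\alpha_0}-\Pi(\partial_\alpha\ell_{\alpha_0})\},\qquad h_n=\I_{22}^{-1}w\{\partial_\alpha\ell_{\alpha_0}-\Pi_n(\partial_\alpha\ell_{\alpha_0})\}.
\]
These functions are local, symmetric and a.e.\ continuous, and $\|h_n-h\|_\infty\to0$. Moreover $\partial_\alpha CL_n(\alpha_0)=\I_{22}T_n(h_n)$ and $\E T_n(h_n)=0$.
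\begin{lem}\label{basic}
We have $\partial_\alpha^2Y_n(\alpha_0)\to-\I_{22}$ and $v_n|\hat\alpha_n-\alpha_0|\le C\sup_\alpha|\partial_\alpha Z_n(\alpha)|$.
\end{lem}
\begin{proof}
The functions $Y_n$ converge uniformly to $Y(\alpha)=\beta\{\Pi(\ell_\alpha)-\log\Pi(e^{\ell_\alpha})\}$. This limit is continuous, and it is negative for $\alpha\ne\alpha_0$ by Jensen's inequality and Assumption \ref{reg}(iii). At $\alpha_0$, $Y_n$ and its gradient vanish, and its Hessian is $-\beta_n\Var_{\Pi_n}(\partial_\alpha\ell_{\alpha_0})\to-\I_{22}$. The third derivatives are uniformly bounded. Using Taylor's formula near $\alpha_0$ and compactness elsewhere, we get $Y_n(\alpha)\le-c|\alpha-\alpha_0|^2$ on $\Theta_\alpha$. Since $CL_n(\hat\alpha_n)\ge CL_n(\alpha_0)$ and $Z_n(\alpha_0)=0$,
\begin{equation}\label{Zbound}
cv_n|\hat\alpha_n-\alpha_0|^2\le Z_n(\hat\alpha_n)\le|\hat\alpha_n-\alpha_0|\sup_\alpha|\partial_\alpha Z_n(\alpha)| .
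\end{equation}
This proves the second claim.
\end{proof}

\subsection{Local statistics of stationary DPPs}
Let $g$ be local and zero unless $x_1$ lies in one of $J$ given cells. Then, under $\Pb$ and under every $\Pb^\by$,
\begin{equation}\label{var}
\Var\Big(\sum_{\bx\in X^p}^{\ne}g(\bx)\Big)\le CJ\|g\|_\infty^2 .
\end{equation}
Indeed, we may suppose that $g\ge0$ and that the cells belong to one residue class. Their contributions are then negatively correlated by (D2). Each is at most $\|g\|_\infty N_z^p$, and the moments of $N_z$ are uniformly bounded by (D1). The same proof applies to sums over single points.

Let $U_n=(N(D_n)/\lambda_0-v_n,\ \partial_\alpha CL_n(\alpha_0)^\top)^\top$ be the score. We include its central limit theorem because no decay of $K$ has been assumed. The proof is the block argument of \citet{newman}.
\begin{prop}\label{clt}
The limit $\Sigma=\lim v_n^{-1}\Var(U_n)$ exists, and $v_n^{-1/2}U_n\to^dN(0,\Sigma)$.
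\end{prop}
\begin{proof}
By the Cram\'er--Wold device and \eqref{var} for $h_n-h$, it suffices to treat $S=aN(D_n)+T_n(g)$, centered, where $g$ is real, local and translation invariant.

Say that $F^*$ dominates $F$ if both $F^*\pm F$ are increasing. Suppose that $F^*$ dominates $F$, that $G^*$ dominates $G$, and that the two pairs depend on disjoint sets. Adding in pairs the four inequalities $\Cov(F^*\pm F,G^*\pm G)\le0$ gives
\begin{equation}\label{dom}
|\Cov(F,G)|\le-\Cov(F^*,G^*).
\end{equation}
The stationary field $\xi_z=aN(Q_z)+\sum^{\ne}_{\bx\in X^p,\,x_1\in Q_z}g(\bx)$ is dominated by the field $\xi_z^*$ defined with $|a|$ and $|g|$. We have $\Cov(\xi_0^*,\xi_z^*)\le0$ for $|z|_\infty\ge3$. As sums over large boxes have nonnegative variance, these covariances are absolutely summable. By \eqref{dom}, so are those of $\xi$.

Partition $\mathbb Z^d$ into boxes of side $L+2$ and keep in each the lower corner box of side $L$. Let $S_1,\dots,S_J$ be the sums of $\xi_z$ over those kept boxes for which all $Q_z^+\subset D_n$, and define $S_j^*$ likewise. Then $J\sim v_n\{R(L+2)\}^{-d}$, and \eqref{var} gives $\Var(S-\sum S_j)\le(C/L+o(1))v_n$. Furthermore
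\[
\sum_{i\ne j}|\Cov(S_i^*,S_j^*)|\le Cv_n\sum_z\min\{1,|z|/L\}\,|\Cov(\xi_0^*,\xi_z^*)|=:v_n\delta_L,
\]
where $\delta_L\to0$ as $L\to\infty$. If $F^*$ dominates $F$, then $|s|F^*$ dominates $\cos sF$ and $\sin sF$. Removing one block at a time and using \eqref{dom}, we obtain
\[
\Big|\E e^{is\sum_jS_j/\sqrt{v_n}}-\prod_j\E e^{isS_j/\sqrt{v_n}}\Big|\le4s^2\delta_L,\qquad\Big|\Var\sum_jS_j-J\Var S_1\Big|\le v_n\delta_L .
\]
Apply the central limit theorem to independent copies of $S_1$. Then let $L\to\infty$, noting that $L^{-d}\Var S_1\to\sum_z\Cov(\xi_0,\xi_z)$.
\end{proof}

We turn to deviation bounds. Put
\[
\Omega_n(t)=\min\big\{t^2,\ \psi\big((t\sqrt{v_n})^{1/p}\big)\big\}.
\]
For an integer $M\ge1$, let $T_n^M(g)$ be the part of $T_n(g)$ coming from tuples whose first entry lies in a cell $Q_z$ with $N_z\le M$. By \eqref{psi}, uniformly in $M\ge v_n^{1/(3p)}$ and in local $g$,
\begin{equation}\label{meancorr}
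|\E T_n(g)-\E T_n^M(g)|\le C\|g\|_\infty v_n\sum_{k>M}k^pe^{-\Psi(k)}=o(1)\|g\|_\infty .
\end{equation}
The next lemma combines truncation, as in \citet{nagaev}, with Sobolev's inequality, as in \citet{yoshida}.
\begin{lem}\label{dev}
Let $g_\alpha$, $\alpha\in\Theta_\alpha$, be local functions of class $C^1$ in $\alpha$. They may depend on $n$, but $g_\alpha$ and $\partial_\alpha g_\alpha$ are uniformly bounded. Then, for all $t>0$ and $M\ge1$,
\begin{align}
\Pb\Big(\sup_\alpha|T_n^M(g_\alpha)-\E T_n^M(g_\alpha)|>t\sqrt{v_n}\Big)&\le C\exp\Big(-c\min\Big\{t^2,t\sqrt{v_n}\frac{\psi(M)}{M^p}\Big\}\Big),\label{dev1}\\
\Pb\Big(\sup_\alpha|T_n(g_\alpha)-\E T_n(g_\alpha)|>t\sqrt{v_n}\Big)&\le Ce^{-c\Omega_n(t)}.\label{dev2}
\end{align}
\end{lem}
\begin{proof}
Fix a real local $g$ with $|g|\le1$, and write $T_n^M(g)=\sum_z\zeta_z$ according to the cell of $x_1$. Put
\[
G_z=\min\{N_z,M\}^p+M^p1\{N_z>M\}.
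\]
Suppose that $N_z=k$ and add a point to $Q_z^+$. This changes $\zeta_z$ by at most $(k+1)^p-k^p$ if $k<M$, by at most $M^p$ if $k=M$, and not at all if $k>M$. Hence $G_z$ and $G_z+\zeta_z$ are increasing functions of $X\cap Q_z^+$. Both lie between $0$ and $2\min\{N_z,M\}^p$.

Let $F$ be either of them and $s_0=\psi(M)/(4M^p)$. By the definition of $\psi$, we have $2s_0k^p\le\Psi(k)/2$ for $1\le k\le M$. Thus
\[
\E[F^2e^{s_0F}]\le\sum_{k=1}^M4k^{2p}e^{-\Psi(k)/2}\le C,
\]
and so $\E e^{s(F-\E F)}\le e^{Cs^2}$ for $|s|\le s_0$. Now $W(g)=T_n^M(g)-\E T_n^M(g)$ is a signed sum of $2\cdot3^d$ sums of such centered variables, each over one residue class. By H\"older's inequality and (D2), $\E e^{sW(g)}\le e^{Cv_ns^2}$ for $|s|\le cs_0$. Consequently
\[
\|W(g)\|_{L^k(\Pb)}\le C(\sqrt{kv_n}+k/s_0),\qquad k\ge1 .
\]
Since $W$ is linear, $\partial_\alpha W(g_\alpha)=W(\partial_\alpha g_\alpha)$. The embedding $W^{1,q+1}\hookrightarrow C(\Theta_\alpha)$ and Minkowski's inequality give the same moment bound for $\sup_\alpha|W(g_\alpha)|$ when $k\ge q+1$. Markov's inequality with $k=c\min\{t^2,t\sqrt{v_n}s_0\}$ proves \eqref{dev1}; if this $k$ is less than $q+1$, the bound is trivial.

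For \eqref{dev2} we may assume $t\ge1$. Take $M=\lceil(t\sqrt{v_n})^{1/p}\rceil$. The sums $T_n$ and $T_n^M$ agree outside an event of probability at most $Cv_ne^{-\Psi(M)}\le e^{-\Psi(M)/2}$. Now use \eqref{meancorr} and \eqref{dev1}.
\end{proof}
\begin{lem}\label{linear}
Let $1\le t_n=o(\sqrt{v_n})$. There are numbers $\delta_n\to0$ such that
\[
\Pb\big(|v_n(\hat\alpha_n-\alpha_0)-T_n(h_n)|>\delta_nt_n\sqrt{v_n}\big)\le Ce^{-c\Omega_n(t_n)},
\]
where $c,C$ do not depend on the sequence $(t_n)$.
\end{lem}
\begin{proof}
Put $\varepsilon_n=t_n/\sqrt{v_n}$. By Lemmas \ref{basic} and \ref{dev}, outside an event of the stated probability we have $|\hat\alpha_n-\alpha_0|\le\varepsilon_n$, $|\partial_\alpha^2Z_n(\alpha_0)|\le\varepsilon_nv_n$ and $T_n(w)\le Cv_n$. Then $\hat\alpha_n$ is an interior maximizer, and Taylor's formula gives
\[
0=\partial_\alpha CL_n(\hat\alpha_n)=\I_{22}T_n(h_n)-v_n(\I_{22}+o(1))(\hat\alpha_n-\alpha_0),
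\]
with a deterministic bound on the $o(1)$ term.
\end{proof}

\section{Moment convergence of the estimator}\label{main}
\subsection{The optimal class of test functions}
Let $\I=\operatorname{diag}(1/\lambda_0,\I_{22})$ and $\Gamma=\I^{-1}\Sigma\I^{-1}$. Our main result is the following.
\begin{thm}\label{moment}
Suppose that Assumptions \ref{model} and \ref{reg} hold. Let $\hat u_n=\sqrt{v_n}(\hat\theta_n-\theta_0)$ and $u\sim N(0,\Gamma)$.
\begin{itemize}
\item[(a)] There is $a_0>0$ such that $\E[f(\hat u_n)]\to\E[f(u)]$ for every continuous $f:\R^{q+1}\to\R$ with $|f(x)|\lesssim\exp\{a_0\Phi(|x|)\}$.
\item[(b)] Suppose further that $\Psi\lesssim\psi$, or that (R) holds and $\|K\|<1$. Then there is $a_1<\infty$ such that $\E[\exp\{a_1\Phi(|\hat u_n|)\}]\to\infty$.
\end{itemize}
\end{thm}
By \eqref{psi}, part (a) always allows the growth $\exp\{c|x|^{2/p}\log(1+|x|)\}$. If $\Phi(t)=o(t^2)$, the function in (b) has finite expectation under the limit law. The theorem rests on the following two-sided bound.
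\begin{thm}\label{tail}
Under Assumptions \ref{model} and \ref{reg}, there is $\varepsilon_0\in(0,1)$ such that the following hold, where $P_n(t)=\Pb(\sqrt{v_n}|\hat\alpha_n-\alpha_0|>t)$.
\begin{itemize}
\item[(a)] $P_n(t)\le\Pb(|\hat u_n|>t)\le Ce^{-c\Omega_n(t)}$ for all $t>0$.
\item[(b)] $P_n(t)\ge\exp\{-C\Psi(C(t\sqrt{v_n})^{1/p})\}$ for $1\le t\le\varepsilon_0\sqrt{v_n}$.
\item[(c)] If $\|K\|<1$, then $P_n(t)\ge e^{-Ct^2}$ for $1\le t\le\varepsilon_0\sqrt{v_n}$. If (R) also holds, then $P_n(t)\ge e^{-C\Omega_n(t)}$ in this range.
\end{itemize}
\end{thm}
For (b) we construct a cluster whose effect on the score is nearly as large as possible. This effect is measured by
\[
\Lambda=\sup_\mu\Big|\int h\,d\mu^{\otimes p}\Big|,
\]
where $\mu$ runs over absolutely continuous probability measures on $\R^d$. Clearly $\Lambda\le\|h\|_\infty$. If $\Lambda$ were zero, polarization would show that the symmetric function $h$ integrates to zero over every product of bounded Borel sets. Then $h=0$ a.e., contrary to Assumption \ref{reg}(iii). So $\Lambda>0$.
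\begin{lem}\label{cluster}
For $0<\delta<\Lambda$ there are a cube $Q$, an integer $k$ and constants $c,C,n_0$ with the following property. For $n\ge n_0$ and every positive multiple $m$ of $k$, the event
\[
|T_n(h_n)|\ge(\Lambda-\delta)m^p-C(m+\sqrt{v_n}),\qquad T_n(w)\le C(m^p+v_n)
\]
has probability at least $c\,\tau_0(Q)\cdots\tau_{m-1}(Q)/m!$.
\end{lem}
\begin{proof}
\emph{The shape of the cluster.} Choose $\mu$ and a unit vector $e$ with $\int e^\top h\,d\mu^{\otimes p}>\Lambda-\delta$. Let $z_1,\dots,z_k$ be independent with law $\mu$. Almost surely they are distinct and all their $p$-tuples are continuity points of $h$. Put $r_k=1-k(k-1)\cdots(k-p+1)/k^p$, which tends to zero. Taking expectations, we see that for large $k$ some such realization satisfies
\[
k^{-p}\sum^{\ne}_{i_1,\dots,i_p}e^\top h(z_{i_1},\dots,z_{i_p})-r_k\|h\|_\infty>\Lambda-\delta .
\]
Fix it, and let $Q$ be a small cube centered at $0$ such that the cubes $z_i+Q$ are disjoint. Put $A=\prod_{i\le k}(z_i+Q)^{m/k}$. For $\by\in A$, at most $r_km^p$ of the $p$-tuples of $\by$ have two entries in the same cube. By continuity, if $Q$ is small enough and $n$ is large enough, independently of $m$, then
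\begin{equation}\label{gain}
\sum^{\ne}_{\bx\in\by^p}e^\top h_n(\bx)\ge(\Lambda-\delta)m^p\qquad\text{for all }\by\in A .
\end{equation}
Let $B$ be a cube containing all points within distance $R$ of the cubes $z_i+Q$. After translating all these cubes, we may assume $B\subset D_n$.

\emph{The remaining points.} Fix $\by\in A$. The operator $\Delta=K-K^\by$ satisfies $0\le\Delta\le I$ and has rank at most $m$, so $\int\Delta(x,x)\,dx\le m$. As $[\Delta](\bx)$ is positive semidefinite and all the kernels are bounded by $\lambda_0$,
\[
|\det[K](\bx)-\det[K^\by](\bx)|\le C\sum_{i=1}^p\Delta(x_i,x_i).
\]
Hence $|\E^\by T_n(h_n)|=|\E^\by T_n(h_n)-\E T_n(h_n)|\le Cm$. Also $\E^\by T_n(w)\le Cv_n$. By \eqref{void}, \eqref{var} and the inequalities of Chebyshev and Markov, for large $C$ the event
\[
\mathcal E=\{N(B)=0,\ |T_n(h_n)|\le C(m+\sqrt{v_n}),\ T_n(w)\le Cv_n\}
\]
satisfies $\Pb^\by(\mathcal E)\ge\frac12\det(I-K_B)$.

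\emph{Conclusion.} By (D3) and Lemma \ref{greedy},
\[
\E\sum^{\ne}_{\by\in X^m}1_A(\by)1_{\mathcal E}(X\setminus\by)\ge\tfrac12\det(I-K_B)\,\tau_0(Q)\cdots\tau_{m-1}(Q).
\]
A term of the sum is nonzero only if $\by$ enumerates $X\cap B$, so the sum is at most $m!$. If there is such a term, no tuple of diameter at most $R$ meets both $\by$ and $X\setminus\by$. The two inequalities of the lemma then follow from \eqref{gain} and the definition of $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
(a) The bound for $\hat\alpha_n$ follows from Lemma \ref{basic} and \eqref{dev2}, applied to the components of $w\,\partial_\alpha\{\ell_\alpha-\kappa_n(\alpha)\}$. Next, $|\hat\lambda_n-\lambda_0|$ is bounded and at most $|N(D_n)/v_n-\lambda_0|$. So (D1) and Bernstein's inequality give $\Pb(\sqrt{v_n}|\hat\lambda_n-\lambda_0|>t)\le2e^{-ct^2}$.

(b) Put $\varepsilon=t/\sqrt{v_n}\le\varepsilon_0$, where $\varepsilon_0$ is less than the distance from $\alpha_0$ to $\partial\Theta_\alpha$. If $|\hat\alpha_n-\alpha_0|\le\varepsilon$, then $\partial_\alpha CL_n(\hat\alpha_n)=0$, and hence
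\begin{equation}\label{necessary}
|T_n(h_n)|\le C\varepsilon\,T_n(w),
\end{equation}
with $C$ independent of $\varepsilon_0$. It suffices to bound from below the probability that \eqref{necessary} fails.

Apply Lemma \ref{cluster} with $\delta=\Lambda/2$, taking for $m$ the least multiple of $k$ with $m^p\ge Lt\sqrt{v_n}$. If $L$ is large, then on the event of the lemma
\[
|T_n(h_n)|\ge\Lambda m^p/4,\qquad\varepsilon\,T_n(w)\le C(\varepsilon_0+1/L)m^p .
\]
So \eqref{necessary} fails there if $L$ is large and $\varepsilon_0$ is small. Cover $Q_0^+$ by $k_0$ translates of $Q$. By \eqref{sandwich}, the probability of the event is at least
\[
\frac c{m!}\,\Pb(N(Q)\ge m)\ge\frac c{k_0\,m!}\,e^{-\Psi(k_0m)}\ge e^{-C\Psi(k_0m)},
\]
where the last step uses \eqref{psi}. Since $m\le C(t\sqrt{v_n})^{1/p}$, this proves (b).

(c) We extract conditionally independent terms, in the spirit of \citet{AB}. The process $X$ is obtained from $X^*\sim DPP(K/\|K\|)$ by keeping each point independently with probability $\|K\|$. Choose a unit vector $e$ and $a>0$ such that $\{|e^\top h|>2a\}$ has positive measure. Call a $p$-element set $\bx\subset X^*\cap D_n$ \emph{isolated} if $|e^\top h_n(\bx)|>a$ and no other point of $X^*$ is within distance $R$ of it. Let $J$ be the number of isolated sets. They are more than $R$ apart, so $J\le Cv_n$. By (D3) and \eqref{void} for $X^*$, we have $\E J\ge cv_n$. Hence $\Pb(J\ge cv_n)\ge c$ for some $c>0$. Put
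\[
V=p!\sum_{\bx\text{ isolated}}e^\top h_n(\bx)\big(1\{\bx\subset X\}-\|K\|^p\big),\qquad V'=e^\top T_n(h_n)-V .
\]
Given $X^*$, the variables $V$ and $V'$ are independent. By \eqref{var}, $\E V'^2\le Cv_n$. Let $T_n^*$ denote $T_n$ computed from $X^*$. For large $C$, the event
\[
\mathcal G=\{J\ge cv_n,\ |V'|\le C\sqrt{v_n},\ T_n^*(w)\le Cv_n\}
\]
therefore has probability bounded away from zero.

Given $(X^*,V')$, the terms of $V$ are independent, centered and bounded, with variances bounded below. On $\mathcal G$, divide them into $l$ groups of at least $cv_n/l$ terms each. Suppose that $l/v_n$ is sufficiently small. By the Berry--Esseen inequality, each group sum then exceeds its standard deviation with probability at least $1/10$. So $V\ge c\sqrt{lv_n}$ with conditional probability at least $10^{-l}$.

Take $l=\lceil Lt^2\rceil$. With probability at least $c10^{-l}$, we get $|T_n(h_n)|\ge(c\sqrt L-C)t\sqrt{v_n}$ and $\varepsilon\,T_n(w)\le Ct\sqrt{v_n}$. Choose first $L$ so large that this contradicts \eqref{necessary}, and then $\varepsilon_0$ so small that $l/v_n$ is small enough. This proves $P_n(t)\ge e^{-Ct^2}$.

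Finally let $m=C(t\sqrt{v_n})^{1/p}$ as in (b), with $C\ge1$. Then $t^2\le m^p$, so (R) gives $\min\{t^2,\Psi(m)\}\lesssim\min\{t^2,\psi(m)\}\lesssim\Omega_n(t)$. The last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moment}]
(a) For fixed $t$ we have $\Omega_n(t)\to t^2$. Lemma \ref{linear} with constant sequences thus gives $\hat u_n=\I^{-1}U_n/\sqrt{v_n}+o_\Pb(1)$. By Proposition \ref{clt}, $\hat u_n\to^du$.

Since $\Theta$ is compact, $|\hat u_n|\le C\sqrt{v_n}$. For $1\le t\le C\sqrt{v_n}$ we have $t\sqrt{v_n}\ge t^2/C$ and $\Phi(t)\lesssim t^2$, so that $\Omega_n(t)\ge c\Phi(t)$. Theorem \ref{tail}(a) yields $\Pb(|\hat u_n|>t)\le Ce^{-c\Phi(t)}$ for all $t\ge1$. As $\Phi$ is continuous, nondecreasing and unbounded,
\[
\Pb(\Phi(|\hat u_n|)>y)\le Ce^{-cy},\qquad y\ge0 .
\]
Hence $f(\hat u_n)$ is uniformly integrable if $a_0<c$.

(b) Take $t=\varepsilon_0\sqrt{v_n}$ and $y_n=\psi((\varepsilon_0v_n)^{1/p})$, so that $y_n\to\infty$. Under either hypothesis, Theorem \ref{tail} gives $P_n(t)\ge e^{-Cy_n}$. Since $\Phi(t)\ge\varepsilon_0y_n$, the expectation is at least $e^{(a_1\varepsilon_0-C)y_n}$. It diverges if $a_1>C/\varepsilon_0$.
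\end{proof}

Theorem \ref{moment}(a), together with Theorem \ref{tail}(b) at $t=\varepsilon_0\sqrt{v_n}$, gives the following.
\begin{cor}\label{mgf}
If $\psi(m)/m^{p/2}\to\infty$, and in particular whenever $p=2$, then
\[
\E[e^{a^\top\hat u_n}]\to e^{a^\top\Gamma a/2}\qquad\text{for every }a\in\R^{q+1}.
\]
If $\Psi(m)=o(m^{p/2})$, then $\E[e^{a|\hat u_n|}]\to\infty$ for every $a>0$.
\end{cor}

\subsection{Exact asymptotics of the tail}
The cluster of Lemma \ref{cluster} is asymptotically the most likely cause of a large error under the following condition, which is verified in Section \ref{models}.
\begin{itemize}
\item[(E)] There are $b>0$ and $\gamma\in[1,p)$ such that, for every cube $Q$, both $-\log\Pb(N(Q)\ge m)$ and $-\log(\tau_0\cdots\tau_{m-1}/m!)$ are asymptotic to $bm^\gamma\log m$ as $m\to\infty$.
\end{itemize}
\begin{thm}\label{exact}
Suppose that Assumptions \ref{model} and \ref{reg} and condition (E) hold. Let $1\le t_n=o(\sqrt{v_n})$ and put
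\[
m_n=(t_n\sqrt{v_n}/\Lambda)^{1/p},\qquad s_n=b\,m_n^\gamma\log m_n .
\]
If $t_n^2/s_n\to\infty$, then $\log\Pb(\sqrt{v_n}|\hat\alpha_n-\alpha_0|>t_n)\sim-s_n$.
\end{thm}
\begin{proof}
Write $m=m_n$ and $x_n=t_n\sqrt{v_n}=\Lambda m^p$. Note that $\log v_n=o(s_n)$, and that $\psi\asymp\Psi$ because $\gamma<p$. Thus $\Omega_n(Lt_n)\ge cL^{\gamma/p}s_n$ eventually, for each fixed $L\ge1$. By Lemma \ref{linear} applied to $Lt_n$ with $L$ large, $v_n(\hat\alpha_n-\alpha_0)=T_n(h_n)+o(x_n)$ outside an event of probability at most $e^{-2s_n}$. It therefore suffices to prove that
\begin{equation}\label{goal}
\log\Pb(|T_n(h_n)|>yx_n)\sim-y^{\gamma/p}s_n\qquad\text{for }1/2<y<3/2 .
\end{equation}

\emph{Lower bound.} Apply Lemma \ref{cluster} to the least multiple $m'$ of $k$ with $(\Lambda-2\delta)m'^p\ge yx_n$. Since $t_n\to\infty$, we have $m'+\sqrt{v_n}=o(m'^p)$. By (E), the probability in \eqref{goal} is at least
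\[
\exp\big\{-(1+o(1))\big(y\Lambda/(\Lambda-2\delta)\big)^{\gamma/p}s_n\big\}.
\]
Now let $\delta\to0$.

\emph{Upper bound.} Almost surely all $p$-tuples of $X$ are continuity points of $h$. Given a subset $\by$ of $X$ with $l$ points, let $\mu$ be uniform on the union of small balls of equal radius around them, and let the radius tend to zero. The definition of $\Lambda$ gives
\begin{equation}\label{maxgain}
\Big|\sum^{\ne}_{\bx\in\by^p}h_n(\bx)\Big|\le(\Lambda+\|h_n-h\|_\infty)l^p+Cl^{p-1}.
\end{equation}
Fix a small $\delta>0$, and then $\eta\in(0,1)$, small in terms of $\delta$. Put $M=\lceil\eta m\rceil$ and $j=\lceil3\eta^{-\gamma}\rceil$. By \eqref{meancorr} and \eqref{dev1},
\[
\Pb(|T_n^M(h_n)|>\delta x_n)\le C\exp(-c\min\{\delta^2t_n^2,\ \delta\eta^{\gamma-p}s_n\})\le e^{-2s_n},
\]
where $c$ does not depend on $\delta$ or $\eta$. Call $z$ \emph{heavy} if $Q_z$ meets $D_n$ and $N_z>M$. Among $3^dj$ heavy indices, $j$ lie in one residue class. By (D2), the probability that there are this many is at most $(Cv_ne^{-\Psi(M)})^j\le e^{-2s_n}$. We discard these two events.

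Join heavy indices $z,z'$ when $Q_z^+\cap Q_{z'}^+\ne\emptyset$, and let $A_1,A_2,\dots$ be the unions of the $Q_z^+$ over the connected components. These sets are disjoint. Each lies in a cube of side $3^{d+1}jR$ and contains more than $M$ points.

Every tuple contributing to $T_n(h_n)-T_n^M(h_n)$ lies in one of the sets $A_i\cap D_n$. Any other tuple of diameter at most $R$ in one of these sets has its first entry in one of at most $9^dj$ cells with $N_z\le M$. Such tuples contribute at most $CjM^p\le C\eta^{p-\gamma}x_n\le\delta x_n$. Hence, by \eqref{maxgain}, $|T_n(h_n)|>yx_n$ implies $\sum_iN(A_i)^p\ge(y-3\delta)m^p$. As $\gamma<p$ and $y<2$, the integers $k_i=\min\{N(A_i),\lceil2m\rceil\}$ satisfy
\[
k_i\ge\eta m,\qquad\sum_ik_i^\gamma\ge(y-3\delta)^{\gamma/p}m^\gamma .
\]
There are at most $(Cv_nm)^{3^dj}=e^{o(s_n)}$ possible families $(A_i,k_i)_i$. For each fixed family, (D2) and (E) give
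\[
\Pb\big(N(A_i)\ge k_i\text{ for all }i\big)\le\prod_i\Pb(N(A_i)\ge k_i)\le e^{-(1-o(1))(y-3\delta)^{\gamma/p}s_n},
\]
uniformly in the family. Summing and letting $\delta\to0$ proves \eqref{goal}.
\end{proof}

\subsection{Information criteria}
\citet{FSS} propose to correct $CL_n(\hat\alpha_n)$ by an estimate of $\tr(\Sigma_{22}\I_{22}^{-1})$, where $\Sigma_{22}$ is the lower right $q\times q$ block of $\Sigma$. The bias formula behind this criterion remains valid under our assumptions, and hence for the models of Section \ref{models}. Put $\overline{CL}_n(\alpha)=\E[CL_n(\alpha)]$, which is finite because $\tilde\rho_{\alpha_0}\log\tilde\rho_{\alpha_0}$ is bounded.
\begin{cor}
For every $p\ge2$, $\E[CL_n(\hat\alpha_n)-\overline{CL}_n(\hat\alpha_n)]\to\tr(\Sigma_{22}\I_{22}^{-1})$.
\end{cor}
\begin{proof}
The left-hand side equals $\E Z_n(\hat\alpha_n)$. Taylor's formula and Lemmas \ref{dev} and \ref{linear} give
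\[
Z_n(\hat\alpha_n)=v_n^{-1}T_n(h_n)^\top\I_{22}T_n(h_n)+o_\Pb(1).
\]
By Proposition \ref{clt}, this converges in law to a variable with the stated mean. By \eqref{Zbound}, $0\le Z_n(\hat\alpha_n)\le Cv_n^{-1}\sup_\alpha|\partial_\alpha Z_n|^2$, which is uniformly integrable by \eqref{dev2} and \eqref{psi}.
\end{proof}

\section{Parametric models}\label{models}
We consider four families on $\R^d$, in which all parameters are positive.
\begin{itemize}
\item Mat\'ern: $\varphi_\alpha(\xi)\propto\alpha^d(1+|2\pi\alpha\xi|^2)^{-\nu-d/2}$, with $\nu$ known. The case $\nu=1/2$ is the Laplace kernel $e^{-|x|/\alpha}$.
\item Cauchy: $C_\alpha(x)=(1+|x|^2/s^2)^{-\nu-d/2}$, with $\alpha=s$ or $\alpha=(s,\nu)$. Here $\varphi_\alpha(\xi)$ is proportional to $|\xi|^\nu\mathsf K_\nu(2\pi s|\xi|)$, where $\mathsf K_\nu$ is the modified Bessel function \citep{LMR}. It is continuous and positive, and $\log\varphi_\alpha(\xi)\sim-2\pi s|\xi|$.
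\item Gaussian: $C_\alpha(x)=\exp(-|x|^2/\alpha^2)$.
\item Bessel: $\varphi_\alpha$ is the uniform density on $\{|\xi|\le1/\alpha\}$.
\end{itemize}
The Mat\'ern model with unknown smoothness, whose score can be unbounded, is not treated.

The delicate point in Assumption \ref{reg} is that $\tilde\rho_\alpha$ vanishes on the diagonals. For smooth kernels we handle this by Kergin interpolation, an idea used by \citet{GS} and \citet{AL} for zeros and critical points of Gaussian fields. We need the following fact \citep{kergin,MM}. If $B$ is a closed ball, $x_1,\dots,x_p\in B$ and $f\in C^{p-1}(B)$, then $f$ agrees at these points with a polynomial of degree less than $p$ whose coefficients are bounded by $C(B,p)\|f\|_{C^{p-1}(B)}$.
\begin{prop}
The four models satisfy Assumption \ref{reg}(ii) and (iii) for all $d\ge1$ and $p\ge2$, and for every weight satisfying Assumption \ref{reg}(i).
\end{prop}
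\begin{proof}
(ii) The smoothness requirements are clear. The derivatives of $\log\det[C_\alpha]$ are sums of traces of products of the matrices $[C_\alpha]^{-1/2}[\partial C_\alpha][C_\alpha]^{-1/2}$, where $\partial$ is a partial derivative in $\alpha$ of order at most three. So it suffices to prove
\begin{equation}\label{compare}
|a^\top[\partial C_\alpha](\bx)\,a|\le C\,a^\top[C_\alpha](\bx)\,a,\qquad a\in\R^p,\ \alpha\in\Theta_\alpha,
\end{equation}
for tuples $\bx$ in the ball $B=\{|x|\le R\}$. In the Mat\'ern model $|\partial\varphi_\alpha|\le C\varphi_\alpha$, and \eqref{compare} follows from \eqref{form}.

In the other models $C_\alpha(x)$ is smooth in $(\alpha,x)$. Put $Tf=\sum_ja_jf(x_j)$, and let $\|T\|$ be the maximum of $|Tf|$ over monomials $f$ of degree less than $p$. Kergin interpolation gives
\begin{equation}\label{kerg}
|Tf|\le C\|T\|\,\|f\|_{C^{p-1}(B)} .
\end{equation}
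Applying this in each variable of $\partial C_\alpha(x-y)$, we bound the left-hand side of \eqref{compare} by $C\|T\|^2$. It remains to show that $a^\top[C_\alpha](\bx)a\ge c\|T\|^2$.

If this fails, there are functionals $T_k$ of this form with $\|T_k\|=1$, and $\alpha_k\to\alpha$, such that $\int|F_k|^2\varphi_{\alpha_k}\to0$, where $F_k(\zeta)=T_k(x\mapsto e^{2\pi ix\cdot\zeta})$. By \eqref{kerg}, the entire functions $F_k$ are locally uniformly bounded on $\mathbb C^d$. A subsequence converges locally uniformly to an entire function $F$. Since $\|T_k\|=1$, some derivative of $F$ at $0$ is nonzero. By L\'evy's continuity theorem, $\varphi_{\alpha_k}d\xi\to\varphi_\alpha d\xi$ weakly. Hence $\liminf\int|F_k|^2\varphi_{\alpha_k}\ge\int|F|^2\varphi_\alpha>0$ along the subsequence, a contradiction.

(iii) Suppose that $\tilde\rho_\alpha=\kappa\tilde\rho_{\alpha_0}$, or that $e^\top\partial_\alpha\tilde\rho_{\alpha_0}=\kappa\tilde\rho_{\alpha_0}$, on a set of positive measure, for a constant $\kappa$. Both sides are symmetric and real analytic on the set of tuples with distinct entries. This set is connected if $d\ge2$, and its components are permuted transitively by reordering if $d=1$. So the identity holds on all such tuples.

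In each model $C_\alpha(x)\to0$ as $|x|\to\infty$, and $\partial_\alpha C_\alpha$ is bounded. Sending one point to infinity therefore gives the same identity for tuples with one point fewer. For one point we find $\kappa=1$, respectively $\kappa=0$. For two points we then find $C_\alpha=C_{\alpha_0}$, respectively $e^\top\partial_\alpha C_{\alpha_0}=0$, near the origin.

In a scale family, if $\alpha\ne\alpha_0$, respectively $e\ne0$, this forces $C_{\alpha_0}=1$ near the origin, which contradicts \eqref{form}. In the two parameter Cauchy family, the coefficients of $|x|^2$ and $|x|^4$ in $\log C_\alpha$ are $-(\nu+d/2)s^{-2}$ and $(\nu+d/2)s^{-4}/2$. They form an injective function of $(s,\nu)$ with nonsingular Jacobian, so again $\alpha=\alpha_0$, respectively $e=0$.
\end{proof}

It remains to compute $\Psi$. Eigenvalue asymptotics for operators such as $K_Q$ go back to \citet{widom1,widom2}. We prove directly the estimates that we need.
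\begin{prop}\label{over}
In the Cauchy model, $\Psi(m)\asymp m^{1+1/d}$. The two asymptotic relations in (E) hold with $(\gamma,b)=(1,1+2\nu/d)$ in the Mat\'ern model, with $(1+1/d,b_d)$ in the Gaussian model, and with $(1+1/d,2b_d)$ in the Bessel model, where $b_d=(d!)^{1/d}/(d+1)$.
\end{prop}
\begin{proof}
Dilations preserve each family, so we may take $Q=[0,1]^d$. Write $\varphi=\varphi_{\alpha_0}$. Put $\iota=1$ in the Gaussian model and $\iota=2$ in the Bessel model.

\emph{Upper bounds.} Let $H$ be the projection of $L^2(Q)$ onto the polynomials of degree less than $k$. Its rank is $j_k=\binom{k-1+d}d$, so $\tau_{j_k}\le\tr((I-H)K_Q)$. Approximating $x\mapsto e^{2\pi ix\cdot\xi}$ by zero or by its Taylor polynomial, we get
\[
\tau_{j_k}\le\lambda_0\int\min\Big\{1,\frac{(2\pi\sqrt d\,|\xi|)^k}{k!}\Big\}^2\varphi(\xi)\,d\xi .
\]
Splitting at $|\xi|=ck$ with $c$ small gives $\tau_{j_k}\le Ck^{-2\nu}$ in the Mat\'ern model and $\tau_{j_k}\le Ce^{-ck}$ in the Cauchy model. The moment $\int|\xi|^{2k}\varphi$ is at most $C^kk!$ in the Gaussian model and $C^k$ in the Bessel model. In these two models, therefore, $\tau_{j_k}\le C^kk^{-\iota k}$.

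\emph{Lower bounds.} Let $f$ take the value $a_l$ on $(l+[0,1)^d)/k$, for $l\in\{0,\dots,k-1\}^d$, and put $P(\eta)=\sum_la_le^{-2\pi il\cdot\eta}$. With $\mathbb T=[-\frac12,\frac12]^d$, we have $\|f\|^2=k^{-d}\int_{\mathbb T}|P|^2$ and $|\hat f(k\eta)|\ge(2/\pi)^dk^{-d}|P(\eta)|$ on $\mathbb T$. By the min--max principle,
\begin{equation}\label{rayleigh}
\sigma_{k^d}\ge c\min_{P\ne0}\frac{\int_{\mathbb T}|P(\eta)|^2\varphi(k\eta)\,d\eta}{\int_{\mathbb T}|P(\eta)|^2\,d\eta}.
\end{equation}
Hence $\sigma_{k^d}\ge ck^{-2\nu-d}$ in the Mat\'ern model and $\sigma_{k^d}\ge e^{-Ck}$ in the Cauchy model.

For the other two models, first let $d=1$ and $0<\varrho\le k/2$. Take the nodes $\eta_l=\eta+l\varrho/k^2$, $0\le l<k$, where $0\le\eta\le\varrho/k^2$. Their images on the unit circle are at distance at least $4|l-l'|\varrho/k^2$ from each other. Lagrange interpolation gives
\[
\sup|P|\le\sum_l\frac{(k^2/(2\varrho))^{k-1}}{l!\,(k-1-l)!}|P(\eta_l)|\le e^k(k/\varrho)^{k-1}\sum_l|P(\eta_l)| .
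\]
Squaring and averaging over $\eta$, we obtain $\sup|P|^2\le(Ck/\varrho)^{2k}\int_0^{\varrho/k}|P|^2$. So \eqref{rayleigh} gives $\sigma_k\ge(c\varrho/k)^{2k}\inf_{[0,\varrho]}\varphi$. Take $\varrho=\sqrt k/2$ in the Gaussian model and a small constant $\varrho$ in the Bessel model. In both cases $\sigma_k\ge c^kk^{-\iota k}$.

For general $d$, $\varphi$ dominates a constant multiple of a product of one-dimensional densities of the same type. So $K_Q$ dominates a multiple of the corresponding tensor product. Consider the products of one-dimensional eigenvalues with indices $k_1+\dots+k_d\le k$. They show that $\sigma_j\ge c^kk^{-\iota k}$ for $j\le\binom kd$.

\emph{Conclusion.} Both $j_k$ and $\binom kd$ are asymptotic to $k^d/d!$, and $\sigma_j\le\tau_{j-1}$. In the Gaussian and Bessel models it follows that
\[
-\log\sigma_j\sim-\log\tau_{j-1}\sim\frac\iota d\,(d!\,j)^{1/d}\log j .
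\]
In the Cauchy model both quantities are of order $j^{1/d}$ for large $j$. Summing over $j\le m$ and using \eqref{sandwich} proves the claims for these three models, since $\log m!$ is negligible.

In the Mat\'ern model put $b=1+2\nu/d$. Since $\sigma_{2j}\le\tau_j/j$, we have $\sigma_j\asymp\tau_{j-1}/j\asymp j^{-b}$. Thus $\sigma_1\cdots\sigma_m$ and $\tau_0\cdots\tau_{m-1}/m!$ are both $e^{-bm\log m+O(m)}$. Finally, for $y>0$,
\[
\sum_{j_1<\dots<j_m}\sigma_{j_1}\cdots\sigma_{j_m}\le y^{-m}\prod_j(1+y\sigma_j)\le y^{-m}e^{Cy^{1/b}} .
\]
Take $y=m^b$ and apply \eqref{sandwich}.
\end{proof}

Proposition \ref{over} gives the table in the Introduction, and shows that (R) holds for all four models. Moreover $\psi\asymp\Psi$, except for the Gaussian and Bessel models with $(d,p)=(1,2)$. In that case $\psi(m)\asymp m^2$ and $\hat u_n$ is uniformly sub-Gaussian. In every other case $\Phi$ is optimal even when $\|K\|=1$, and Theorem \ref{exact} applies to the Mat\'ern, Gaussian and Bessel models.

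In the plane, Corollary \ref{mgf} distinguishes the models at $p=3$. The moment generating function of $\hat u_n$ converges for the Gaussian and Bessel kernels, while $\E[e^{a|\hat u_n|}]\to\infty$ for every $a>0$ for the Laplace kernel. For $p\ge4$ this divergence occurs in all four models.

\end{document}
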